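\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\dtv}{d_{TV}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tdist}{\mathsf{Tdist}}
\newcommand{\est}{\mathsf{Est}}
\newcommand{\deq}{\mathsf{Deq}}
\newcommand{\sumn}{\mathsf{SumNorm}}
\newcommand{\rt}{\mathrm{rt}}

\title{Relative-Error Testing of Adaptively Decomposed\\ Probabilistic Circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two probabilistic circuits (PCs) can be tested for equivalence by random evaluation, and for closeness by sampling. Neither test measures a total variation distance that is nonzero but very small. The known approximation scheme with relative error requires both circuits to respect one vtree. It therefore does not cover general decision-DNNFs, the circuits produced by top-down knowledge compilers, whose decomposition changes from branch to branch.

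We give a fully polynomial randomized approximation scheme for the total variation distance between an arbitrary weighted decision-DNNF and an arbitrary structured PC. The first circuit may also have latent variables. All we require is that its decomposition be selected by decisions on observed variables. For the same pairs of circuits we give a deterministic polynomial-time equivalence test. These results hold even though deciding whether one support contains the other is coNP-hard. The main step rewrites the difference of the two circuits, up to a second-order error, as a short sum of tractable circuits with only polynomial cancellation between them.
\end{abstract}

\section{Introduction}

Probabilistic circuits represent distributions in a form that permits exact inference. A distribution often passes through several such forms. A constraint is compiled into one circuit, and a model of another architecture is then trained, pruned or distilled to imitate it. The total variation (TV) distance, $\dtv(P,Q)=\frac12\|P-Q\|_1$, is the largest error that replacing $P$ by $Q$ causes in the probability of an event. When the events of interest are rare, the distances that matter are correspondingly small.

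Darwiche and Huang~\cite{DH02} gave a randomized equivalence test for d-DNNFs. It detects any discrepancy but says nothing about its size. Pote and Meel~\cite{PM21} gave the closeness test $\mathsf{Teq}$, which distinguishes $\dtv\le\varepsilon$ from $\dtv\ge\eta$ using $O((\eta-\varepsilon)^{-2})$ samples. Neither test efficiently tells a distance of $2^{-n/2}$ from a distance of $2^{-n/4}$. An approximation with \emph{relative} error would do so, and would perform the work of both tests.

Bhattacharyya, Cormode, Fu and Meel~\cite{BCFM26} recently obtained such an approximation for two structured PCs with a common vtree. The two older tests need no vtree. This matters because top-down compilers output decision-DNNFs~\cite{HD07}, which can be exponentially smaller than every equivalent structured circuit~\cite{C17}. This leads to the question: \textit{can the distance between two PCs be approximated with relative error when one of them respects no vtree?}

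We answer it positively for \emph{adaptive} PCs, in which observed values determine how the remaining variables are decomposed. This class contains all weighted decision-DNNFs and free binary decision diagrams (FBDDs), all structured PCs, and mixtures of any number of weightings of one decision-DNNF. Our algorithm $\tdist$ takes an adaptive PC and a structured PC, such as a weighted structured d-DNNF, a hidden Markov model or a mixture of products. It approximates their distance within a factor $1\pm\alpha$ in time polynomial in the input size and $1/\alpha$. No relation between the two decompositions is assumed.

The difficulty is that $P-Q$ may be exponentially smaller than $P$ and $Q$, while the circuits cannot be brought to a common structure. We use the smallness of the difference to our advantage. If $Q$ is close to $P$, then every sufficiently important subfunction of $P$ is close to a restriction of $Q$, which can serve as its proxy. All proxies respect the vtree of $Q$, so they can be compared with one another. We check, node by node, how far they are from satisfying the equations that define $P$. Unimportant subfunctions have no reliable proxies and are left unchanged. The local discrepancies add up to $Q-P$, apart from products of two errors, which we show can be discarded. Each remaining term is tractable, and its norm is only polynomially larger than the current upper bound on the distance. Importance sampling then improves that bound.

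One circuit must still be structured. We do not settle the problem for two arbitrary d-DNNFs, or for two unrelated decision-DNNFs.

Section~\ref{sec:background} gives definitions and related work. Section~\ref{sec:algorithm} presents $\tdist$ and its analysis. Section~\ref{sec:characterization} places the result among neighboring testing problems, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{sec:appendix} contains the equivalence test and the proofs for the supporting subroutines.

\section{Background}\label{sec:background}

Let $X$ be a set of $n\ge1$ Boolean variables. A \emph{function on} $Y\subseteq X$ is a map $g:\{0,1\}^Y\to\Q$, and $\|g\|_1=\sum_y|g(y)|$. If $V$ and $V'$ are spaces of functions on disjoint sets, then $V\otimes V'$ is the span of the products $g(y)g'(y')$ with $g\in V$ and $g'\in V'$. For a linear map $\theta$ between spaces of functions, $\|\theta\|$ is its operator norm with respect to $\|\cdot\|_1$. The identity map is $I$. Suppose $\theta$ is defined on $V'$ and every slice $g(y,\cdot)$ lies in $V'$. Summing over $y$ gives
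\begin{equation}\label{eq:slices}
\|(I\otimes\theta)g\|_1\le\|\theta\|\,\|g\|_1 .
\end{equation}
The symmetric inequality holds for $\theta\otimes I$.

\subsection{Circuits and distributions}

We describe the decomposition of a circuit by a graph that combines vtrees~\cite{PD08} with the graph orderings of FBDDs~\cite{GM94,SW95}.

\begin{definition}
A \emph{v-graph} on $X$ is a rooted directed acyclic graph whose nodes $u$ have scopes $X_u\subseteq X$. The root $\rt$ has scope $X$. Each node has one of three types.
\begin{itemize}
\item A \emph{terminal} has empty scope and no children.
\item A \emph{decision} on $v\in X_u$ has children $u_0,u_1$, possibly equal, both with scope $X_u\setminus\{v\}$.
\item A \emph{split} has children $l,r$ whose scopes are nonempty and partition $X_u$.
\end{itemize}
Decisions and splits are the \emph{inner} nodes. A \emph{vtree} is the special case of a tree of splits whose leaves are decisions with singleton scopes.
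\end{definition}

\begin{definition}
A \emph{circuit over a v-graph} assigns to each node $u$ a list of gates, which compute functions on $X_u$. Their linear span is $V_u$.
\begin{itemize}
\item A terminal has the single gate $1$.
\item A gate at a decision on $v$ computes $\one(v=0)g_0+\one(v=1)g_1$, where $g_b$ is a given linear combination of the gates at $u_b$.
\item A gate at a split computes $\sum_{i,j}a_{ij}g_ig'_j$, where the $g_i$ and $g'_j$ are the gates at $l$ and $r$.
\end{itemize}
An output is a linear combination of the gates at the root. Coefficients are rational and may be negative. The \emph{size} of a circuit is the length of its binary encoding.
\end{definition}

Several circuits over one v-graph can be merged by concatenating their lists of gates. We use the same letter for a circuit and its output.

\paragraph{Probabilistic circuits:} An \emph{adaptive PC} is a circuit over a v-graph whose coefficients are nonnegative and whose output sums to $1$. It is \emph{structured} if the v-graph is a vtree. The usual smooth structured-decomposable PCs take this form once their gates are grouped by scope.

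For a satisfiable Boolean circuit $\varphi$ with positive rational literal weights $\mathtt w$, let $P(\varphi,\mathtt w)$ give each model a probability proportional to the product of its literal weights, as in~\cite{PM21}. If $\varphi$ is a structured d-DNNF, then smoothing it and replacing $\vee,\wedge$ by $+,\times$ gives a structured PC for $P(\varphi,\mathtt w)$. If $\varphi$ is a decision-DNNF, we remove false subcircuits, make conjunctions binary, and insert a decision with equal children for each missing variable. A removed branch points to the surviving child with coefficient zero. This gives an adaptive PC with one gate per node. Both conversions, including normalization, take polynomial time.

\paragraph{Structured operations:} Fix a vtree $T$ on $X$. For $Y\subseteq X$, let $T_Y$ be obtained by deleting the leaves outside $Y$ and suppressing nodes with one child. A \emph{$T$-function} on $Y$ is a function given by a circuit over $T_Y$, or a constant if $Y=\emptyset$.

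\begin{fact}[see \cite{PD08,VCL21}]\label{fact:structured}
The following operations produce $T$-functions from $T$-functions in polynomial time: restriction by a partial assignment, linear combination of functions on one set, and the product of two functions on disjoint sets.
\end{fact}

For the product, one takes at each node all products of a gate from the first circuit and a gate from the second.

\paragraph{Runs and contexts:} The \emph{run} of $x\in\{0,1\}^X$ starts at the root, follows the branch chosen by $x$ at each decision, and follows both branches at each split. Its inner nodes form a tree with at most $2n-1$ nodes, and it decides every variable exactly once. A path from the root to an inner node $u$ decides only variables outside $X_u$. Hence there is a set $C_u\subseteq\{0,1\}^{X\setminus X_u}$ of \emph{contexts} such that the run of $(c,y)$ contains $u$ exactly when $c\in C_u$. Following that path shows that every output $F$ satisfies
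\[
F(c,\cdot)\in V_u\qquad\text{for all }c\in C_u .
\]
For a linear map $\theta$ from $V_u$ to functions on $X_u$, we can therefore define
\begin{equation}\label{eq:sub}
F[u;\theta](c,y)=
\begin{cases}
\big(\theta(F(c,\cdot))\big)(y)&c\in C_u,\\
0&c\notin C_u.
\end{cases}
\end{equation}
This expression is linear in $\theta$, and $F[\rt;\theta]=\theta(F)$.

\subsection{Related work}

\paragraph{Approximating the distance:} Exact computation of TV distance is \#P-hard even for product distributions~\cite{BGM23}. Relative approximations are known for product distributions~\cite{FGJW23}, Markov chains~\cite{FLL24}, and Bayesian networks on a common graph of bounded treewidth~\cite{BGM24}. Mixtures with few components are treated in~\cite{FFYZ26,Fu26}. The closest result is that of~\cite{BCFM26}, which propagates $\ell_1$ subspace embeddings up a common vtree. Our Lemma~\ref{lem:coreset} is a direct adaptation of their method to one v-graph. Our contribution is the passage between different decompositions. Zhang et al.~\cite{ZWAV25} convert structured PCs from one vtree to another, at a cost that is exponential in general.

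\paragraph{Equivalence testing:} Fortune, Hopcroft and Schmidt~\cite{FHS78} compare an FBDD with an ordered diagram (OBDD) by associating a restriction of the OBDD with each node of the FBDD. Gurjar et al.~\cite{GKST17} compare algebraic branching programs in different orders by transferring linear dependencies from one to the other. Our proxies come from these two exact methods. The new work is to control their errors when the identities hold only approximately, in particular at product gates. Equivalence of structured Boolean circuits is studied in~\cite{MB26,BMR26}.

\paragraph{Sampling and interpolation:} We choose bases using barycentric spanners~\cite{AK08}, in a way related to skeleton approximation of matrices~\cite{GTZ97}. The last step of the algorithm is importance sampling in the style of Karp, Luby and Madras~\cite{KLM89}.

\section{$\tdist$: a tractable algorithm for relative approximation}\label{sec:algorithm}

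Throughout this section, $F$ is an adaptive PC over a v-graph $\Gamma$, $G$ is a structured PC over a vtree $T$, and $f=G-F$. Nodes, contexts and the spaces $V_u$ refer to $F$. Let $s$ be the total input size. It bounds $n$, the number of nodes, and every $\dim V_u$.

Each value of $F$ or $G$ is a sum of products of at most $2n$ coefficients. Clearing denominators gives a computable $L=\mathrm{poly}(s)$ such that $f\ne0$ implies $\|f\|_1\ge2^{-L}$.

\paragraph{The algorithm} $\tdist$ first calls the deterministic equivalence test $\deq$ of Appendix~\ref{sec:deq}. It then maintains an upper bound $B$ on $\|f\|_1$, starting from $B=2$. Given a valid bound, the routine $\est$ estimates $\|f\|_1$ with additive error $\gamma B$. A large estimate is already accurate in the relative sense. A small estimate shows that $B$ can be halved.

The routine $\est$ computes two linear maps at each inner node. The map $\pi_u$ replaces the important part of a function in $V_u$ by restrictions of $G$, and $\omega_u$ retains the rest. A threshold $\tau$ determines what is important. From these maps, $\est$ builds circuits $h_1,\ldots,h_J$ whose sum is close to $f$, and passes them to the sampling routine $\sumn$. The integer $M=\mathrm{poly}(s)$ is specified in Lemma~\ref{lem:proxies}.

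\begin{algorithm}[ht]
\caption{$\tdist(F,G,\alpha,\delta)$}
\begin{algorithmic}[1]
\IF{$\deq(F,G)$ accepts}
\STATE \textbf{Return} $0$
\ENDIF
\STATE $\gamma\gets\alpha/8$, \quad $B\gets2$, \quad $k\gets 2\lceil4\ln((L+2)/\delta)\rceil+1$
\FOR{$i=0,\ldots,L+1$}
\STATE $A\gets$ the median of $k$ independent calls to $\est(F,G,B,\gamma)$
\IF{$A\ge3B/8$}
\STATE \textbf{Return} $A/2$
\ENDIF
\STATE $B\gets B/2$
\ENDFOR
\STATE \textbf{Return} $0$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{$\est(F,G,B,\gamma)$}
\begin{algorithmic}[1]
\STATE $\tau\gets2sM^2B/\gamma$
\STATE Compute all maps $\pi_u,\omega_u$ by Lemma~\ref{lem:proxies}, returning $0$ if the construction aborts
\STATE Build $h_1,\ldots,h_J$ by Lemma~\ref{lem:decomposition}
\STATE \textbf{Return} $\sumn\big(h_1,\ldots,h_J;\ \gamma^2/(288s^2M^4)\big)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:correct}
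Let $F$ be an adaptive PC and $G$ a structured PC on the same variables, and let $\alpha,\delta\in(0,1)$. With probability at least $1-\delta$,
\[
(1-\alpha)\,\dtv(F,G)\le\tdist(F,G,\alpha,\delta)\le(1+\alpha)\,\dtv(F,G).
\]
If $F=G$, the output is always $0$.
\end{theorem}

\begin{theorem}\label{thm:time}
$\tdist$ uses $\mathrm{poly}(s,\alpha^{-1},\log\delta^{-1})$ bit operations in the worst case.
\end{theorem}

Together, the theorems say that $\tdist$ is a fully polynomial randomized approximation scheme (FPRAS). As usual, we round $\alpha$ and $\delta$ down to powers of two.

\subsection{Proving the correctness of $\tdist$}

We first state four subroutines, whose proofs are in Appendix~\ref{sec:subroutines}. They apply to circuits with coefficients of either sign.

\begin{lemma}[Interpolation]\label{lem:interpolation}
Given a circuit over a v-graph and a node $u$, one can find in deterministic polynomial time a set of assignments on which no nonzero function in $V_u$ vanishes identically.
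\end{lemma}

In particular, we can test an output for zero, find bases of the spaces $V_u$, and compute coordinates in these bases, all exactly.

\begin{lemma}[Coresets]\label{lem:coreset}
Given a circuit over a v-graph, a node $u$ and $\xi,\beta\in(0,1)$, one can compute random weights $\lambda(y)\ge0$ on $\{0,1\}^{X_u}$ with the following properties.
\begin{enumerate}
\item The running time and the number of nonzero weights are polynomial in the circuit size, $\xi^{-1}$ and $\log\beta^{-1}$.
\item $\E[\lambda(y)]\le1$ for every $y$.
\item With probability at least $1-\beta$, every $g\in V_u$ satisfies
\[
(1-\xi)\|g\|_1\le\sum_y\lambda(y)|g(y)|\le(1+\xi)\|g\|_1 .
\]
\end{enumerate}
\end{lemma}

\begin{lemma}[Sums]\label{lem:sums}
Let $h_1,\ldots,h_J$ be functions on $X$, each given by a circuit over its own v-graph. The routine $\sumn(h_1,\ldots,h_J;\zeta)$ runs in time polynomial in the input size and $\zeta^{-1}$. With probability at least $0.9$, it estimates $\|\sum_jh_j\|_1$ within an additive error $\zeta\sum_j\|h_j\|_1$.
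\end{lemma}

\begin{lemma}[Substitution]\label{lem:substitution}
Let $u$ be an inner node of $\Gamma$.
\begin{enumerate}
\item Suppose the images under $\theta$ of a basis of $V_u$ are given by a circuit over a v-graph $\Delta$ on $X_u$. Then a circuit for $F[u;\theta]$ can be built in polynomial time, over a v-graph that depends only on $\Gamma$, $u$ and $\Delta$.
\item Lemmas~\ref{lem:interpolation} and~\ref{lem:coreset} also hold for the following space of functions with domain $C_u$:
\[
W_u=\{c\mapsto a(F(c,\cdot))\ :\ a\text{ is a linear functional on }V_u\}.
\]
\end{enumerate}
\end{lemma}

Applying Lemma~\ref{lem:sums} to the two terms $G$ and $-F$ gives only an additive approximation. The rest of the proof replaces these two terms by terms of much smaller norm.

We need one more standard tool. A finite family of rational vectors contains a basis of its span in which every member has coordinates of absolute value at most $2$. Such a basis is a \emph{barycentric spanner}, and it can be found in polynomial time~\cite{AK08}. Indeed, whenever a coordinate exceeds $2$ in absolute value, exchanging the corresponding basis vector more than doubles the absolute value of the determinant.

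\begin{lemma}[Proxies]\label{lem:proxies}
There is an integer $M=\mathrm{poly}(s)$, independent of $B$ and $\tau$, with the following property. Given a rational $\tau>0$, a randomized polynomial-time algorithm either aborts or computes, for every inner node $u$, linear maps
\[
\pi_u:V_u\to\{T\text{-functions on }X_u\},\qquad\omega_u:V_u\to V_u .
\]
Put $e_u=\pi_u+\omega_u-I$. If $\|f\|_1\le B$, then with probability at least $0.9$ the algorithm does not abort and every inner node satisfies
\begin{align}
\|F[u;e_u]\|_1&\le MB,&\|F[u;\omega_u]\|_1&\le M\tau,\label{eq:mass}\\
\|e_u\|&\le MB/\tau,&\|\omega_u\|&\le M.\label{eq:operator}
\end{align}
\end{lemma}

\begin{proof}
For each inner node $u$, compute coresets $\mu_u$ for $V_u$ and $\lambda_u$ for $W_u$, with $\xi=1/2$ and $\beta=1/(100s)$. Let $m=\mathrm{poly}(s)$ bound their support sizes. Let $\mathtt{Good}$ be the event that all these coresets satisfy property~3 of Lemma~\ref{lem:coreset} and that, for every $u$,
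\begin{equation}\label{eq:markov}
\sum_{c\in C_u}\lambda_u(c)\,\|f(c,\cdot)\|_1\le100sB .
\end{equation}
By property~2, the left side has expectation at most $\|f\|_1\le B$. Markov's inequality and a union bound give $\Pr[\mathtt{Good}]\ge0.97$. Assume $\mathtt{Good}$, fix $u$, and let $d=\dim V_u$. If $d=0$ there is nothing to prove.

\emph{A well-conditioned basis.} The functionals $g\mapsto\mu_u(y)g(y)$ span the dual of $V_u$. (The algorithm aborts if they do not.) Choose a barycentric spanner $a_1,\ldots,a_d$ among them, and let $\phi_1,\ldots,\phi_d$ be the dual basis of $V_u$. Then $\mu_u(y)|\phi_j(y)|\le2$ for all $y$ and $j$. The coreset inequalities give
\begin{equation}\label{eq:phi}
\|\phi_j\|_1\le4m,\qquad\sum_j|a_j(g)|\le2\|g\|_1\quad(g\in V_u).
\end{equation}

\emph{A basis adapted to the contexts.} Choose a barycentric spanner $\psi_1,\ldots,\psi_d$ of the family
\[
\big(\lambda_u(c)F(c,\cdot):\lambda_u(c)>0\big)\quad\text{together with}\quad\big(\tau\phi_j:1\le j\le d\big).
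\]
It is a basis of $V_u$. Call $\psi_i$ \emph{strong} if it was chosen from the first list, and \emph{weak} otherwise. Let $b_1,\ldots,b_d$ be its coordinate functionals. Since $|b_i(\tau\phi_j)|\le2$ and $g=\sum_ja_j(g)\phi_j$, inequality~\eqref{eq:phi} implies
\begin{equation}\label{eq:inside}
|b_i(g)|\le4\|g\|_1/\tau\qquad(g\in V_u).
\end{equation}
The function $c\mapsto b_i(F(c,\cdot))$ belongs to $W_u$. The coreset and spanner properties therefore give
\begin{equation}\label{eq:outside}
\sum_{c\in C_u}|b_i(F(c,\cdot))|\le2\sum_c|b_i(\lambda_u(c)F(c,\cdot))|\le4m .
\end{equation}

\emph{The maps.} For a strong vector $\psi_i=\lambda_u(c)F(c,\cdot)$, set
\[
\pi_u\psi_i=\lambda_u(c)G(c,\cdot),\qquad\omega_u\psi_i=0 .
\]
For a weak vector, set $\pi_u\psi_i=0$ and $\omega_u\psi_i=\psi_i$. By Fact~\ref{fact:structured}, the images under $\pi_u$ are $T$-functions. The error $e_u\psi_i$ equals $\lambda_u(c)f(c,\cdot)$ for a strong vector and $0$ for a weak one. Distinct strong vectors come from distinct contexts, so \eqref{eq:markov} and \eqref{eq:phi} yield
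\[
\sum_i\|e_u\psi_i\|_1\le100sB,\qquad\sum_i\|\omega_u\psi_i\|_1\le4sm\tau .
\]
For any linear map $\theta$ on $V_u$ we have $\theta g=\sum_ib_i(g)\theta\psi_i$. Hence \eqref{eq:inside} and \eqref{eq:outside} imply
\[
\|\theta\|\le\frac4\tau\sum_i\|\theta\psi_i\|_1,\qquad
\|F[u;\theta]\|_1\le4m\sum_i\|\theta\psi_i\|_1 .
\]
Taking $\theta=e_u$ and $\theta=\omega_u$ proves all four bounds with $M=400sm^2$.
\end{proof}

The first bound in~\eqref{eq:mass} does not depend on $\tau$, whereas the first bound in~\eqref{eq:operator} improves as $\tau$ grows. We can thus make a product of two errors negligible while paying only a polynomial factor in the other terms. This is the central step.

\begin{lemma}[Decomposition]\label{lem:decomposition}
Let $0<\gamma\le1$ and $\tau=2sM^2B/\gamma$. From the maps of Lemma~\ref{lem:proxies}, one can build in polynomial time $J\le6s$ circuits $h_1,\ldots,h_J$, each over a v-graph on $X$. Whenever \eqref{eq:mass} and \eqref{eq:operator} hold, they satisfy
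\[
\Big\|f-\sum_jh_j\Big\|_1\le\frac{\gamma B}2,\qquad
\sum_j\|h_j\|_1\le\frac{144s^2M^4}{\gamma}\,B .
\]
\end{lemma}

\begin{proof}
At terminals put $\pi=I$ and $\omega=e=0$. Thus $I+e=\pi+\omega$ at every node. At a decision $u$ on $v$, write $\theta_0\oplus\theta_1$ for the map that applies $\theta_b$ to the slice $v=b$. Define the local discrepancy $D_u$, a linear map on $V_u$, by
\[
D_u=\begin{cases}
(I+e_u)-(I+e_{u_0})\oplus(I+e_{u_1})&\text{at a decision},\\
(I+e_u)-(I+e_l)\otimes(I+e_r)&\text{at a split}.
\end{cases}
\]
The second expression is defined because $V_u\subseteq V_l\otimes V_r$. We expand $D_u$ in two ways.

\emph{Step 1: the discrepancies telescope.} In terms of the errors,
\begin{equation}\label{eq:errors}
D_u=\begin{cases}
e_u-e_{u_0}\oplus e_{u_1}&\text{at a decision},\\
e_u-e_l\otimes I-I\otimes e_r-e_l\otimes e_r&\text{at a split}.
\end{cases}
\end{equation}
Suppose the run of $x$ contains $u$. If $u$ is a split, definition~\eqref{eq:sub} gives
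\begin{equation}\label{eq:child}
F[u;\theta\otimes I](x)=F[l;\theta](x),\qquad F[u;I\otimes\theta](x)=F[r;\theta](x).
\end{equation}
If $u$ is a decision at which $x$ takes branch $b$, and $u_b$ is an inner node, then
\begin{equation}\label{eq:branch}
F[u;\theta_0\oplus\theta_1](x)=F[u_b;\theta_b](x).
\end{equation}
A terminal child contributes zero when $\theta_b$ is $e_{u_b}$ or $\omega_{u_b}$. Nodes outside the run also contribute zero.

Now sum $F[u;D_u](x)$ over the inner nodes of the run. Each such node other than the root has exactly one parent in the run, so its term $F[u;e_u](x)$ cancels. We obtain
\[
\sum_uF[u;D_u]=e_\rt F-R,\qquad\text{where}\quad R=\sum_{u\text{ a split}}F[u;e_l\otimes e_r].
\]
Since $e_\rt F=\pi_\rt F+\omega_\rt F-F$, this gives the exact identity
\begin{equation}\label{eq:identity}
f=(G-\pi_\rt F)-\omega_\rt F+\sum_uF[u;D_u]+R .
\end{equation}

\emph{Step 2: the remainder is small.} Apply \eqref{eq:slices} in each context, and then use \eqref{eq:child}, \eqref{eq:mass} and \eqref{eq:operator}:
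\begin{equation}\label{eq:second}
\|F[u;e_l\otimes e_r]\|_1\le\|e_r\|\,\|F[u;e_l\otimes I]\|_1
\le\|e_r\|\,\|F[l;e_l]\|_1\le\frac{M^2B^2}\tau .
\end{equation}
There are at most $s$ splits, so $\|R\|_1\le\gamma B/2$.

\emph{Step 3: the other terms are tractable.} Using $I+e=\pi+\omega$, we have at a decision
\begin{equation}\label{eq:decision}
D_u=(\pi_u-\pi_{u_0}\oplus\pi_{u_1})+(\omega_u-\omega_{u_0}\oplus\omega_{u_1}),
\end{equation}
and at a split
\begin{equation}\label{eq:split}
D_u=(\pi_u-\pi_l\otimes\pi_r)+(\omega_u-\omega_l\otimes\omega_r)+(-\pi_l\otimes\omega_r)+(-\omega_l\otimes\pi_r).
\end{equation}
Let $h_1,\ldots,h_J$ consist of $G-\pi_\rt F$, $-\omega_\rt F$, and the functions $F[u;\theta]$ for every parenthesized map $\theta$ in \eqref{eq:decision} and \eqref{eq:split}. Then $J\le4s+2\le6s$, and $\sum_jh_j=f-R$ by~\eqref{eq:identity}.

The two root terms have circuits over $T$ and $\Gamma$. For each parenthesized map, the images of a basis of $V_u$ have circuits over a single v-graph.
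\begin{itemize}
\item For the first map in either formula, this is $T_{X_u}$, by Fact~\ref{fact:structured}.
\item For the second, it is the part of $\Gamma$ rooted at $u$.
\item For $-\pi_l\otimes\omega_r$, it is a split with $T_{X_l}$ on the left and the part of $\Gamma$ rooted at $r$ on the right. The last map is symmetric.
\end{itemize}
Each image is a linear combination of polynomially many products of at most two factors. The factors are restrictions of $G$, gates of $F$, or literals. The circuits thus have polynomial size, and Lemma~\ref{lem:substitution} supplies circuits for the $h_j$.

\emph{Step 4: each term is small.} Our choice of $\tau$ gives $B\le\tau$ and $\|e_u\|\le1$. Hence $\|\pi_u\|=\|I+e_u-\omega_u\|\le3M$. At a split, \eqref{eq:errors}, \eqref{eq:child} and \eqref{eq:second} give $\|F[u;D_u]\|_1\le4MB\le4M^2\tau$. Arguing as in Step~2,
\begin{align*}
\|F[u;\omega_u-\omega_l\otimes\omega_r]\|_1&\le M\tau+\|\omega_l\|\,M\tau\le2M^2\tau,\\
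\|F[u;\pi_l\otimes\omega_r]\|_1&\le\|\pi_l\|\,M\tau\le3M^2\tau,
\end{align*}
and likewise $\|F[u;\omega_l\otimes\pi_r]\|_1\le3M^2\tau$. By~\eqref{eq:split} and the triangle inequality, the remaining term has norm at most $12M^2\tau$.

At a decision, \eqref{eq:errors} and \eqref{eq:branch} give $\|F[u;D_u]\|_1\le3MB$. The second term of~\eqref{eq:decision} contributes a function of norm at most $3M\tau$, so the first contributes one of norm at most $6M\tau$.

Finally, $\|\omega_\rt F\|_1\le M\tau$, and $G-\pi_\rt F=f-e_\rt F+\omega_\rt F$ has norm at most $3M\tau$, using $\|f\|_1\le B$. Altogether,
\[
\sum_j\|h_j\|_1\le6s\cdot12M^2\tau=144s^2M^4B/\gamma .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:correct}]
The case $F=G$ is handled by $\deq$, so assume $f\ne0$. Consider a call to $\est$ with $\|f\|_1\le B$. With probability at least $0.8$, the conclusions of Lemmas~\ref{lem:proxies} and~\ref{lem:sums} both hold. By Lemma~\ref{lem:decomposition}, replacing $f$ by $\sum_jh_j$ costs at most $\gamma B/2$. The error of $\sumn$ is at most
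\[
\frac{\gamma^2}{288s^2M^4}\cdot\frac{144s^2M^4}\gamma B=\frac{\gamma B}2 .
\]
By Hoeffding's inequality, the median $A$ is within $\gamma B$ of $\|f\|_1$ except with probability $e^{-k/8}\le\delta/(L+2)$.

Initially $\|f\|_1\le2=B$. Suppose the bound is valid and the median is accurate. If $A<3B/8$, then $\|f\|_1<B/2$, so the next bound is valid. If $A\ge3B/8$, then $\|f\|_1\ge B/4$, and the error is at most $\alpha B/8\le\alpha\|f\|_1$. By a union bound, all medians are accurate with probability at least $1-\delta$. In that case the loop returns at the latest when $B=2^{-L}$, since $\|f\|_1\ge2^{-L}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:time}]
There are at most $k(L+2)$ calls to $\est$. Each starts from the original circuits, and the numbers $B$ and $\tau$ have polynomial bit length. The constructions of Lemmas~\ref{lem:proxies} and~\ref{lem:decomposition} take polynomial time whether or not their norm bounds hold. The inverse of the accuracy passed to $\sumn$ is polynomial in $s$ and $\alpha^{-1}$. The test $\deq$ is polynomial by Theorem~\ref{thm:equivalence} below.
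\end{proof}

\paragraph{Other uses of $\tdist$.} The analysis uses nonnegativity and normalization only for the initial bound $\|f\|_1\le2$. It therefore still applies after both circuits are multiplied by the indicator of a partial assignment. In particular, $G$ may be a decision tree whose leaves are structured PCs with different vtrees, as in a cutset network~\cite{RKG14}. We estimate the contribution of each leaf and add the results.

\section{The complexity of relative-error testing}\label{sec:characterization}

Table~\ref{tab:summary} summarizes the position of our results. Additive closeness testing is tractable in every row by the method of~\cite{PM21}.

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
Pair of distributions&Deterministic equivalence&FPRAS for $\dtv$\\
\midrule
Structured, common vtree&known&\cite{BCFM26}\\
Adaptive, common v-graph&Lemma~\ref{lem:interpolation}&Lemma~\ref{lem:coreset}\\
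Adaptive and structured&Theorem~\ref{thm:equivalence}&Theorems~\ref{thm:correct} and~\ref{thm:time}\\
Adaptive, unrelated v-graphs&open&open\\
Smooth decomposable and uniform&open&open\\
Weighted structured DNNF and uniform&no, unless P\,=\,NP&no, unless NP\,=\,RP\\
\bottomrule
\end{tabular}
\caption{Existence of polynomial-time algorithms. The last row concerns $P(\varphi,\mathtt w)$ for a circuit $\varphi$ that need not be deterministic.}
\label{tab:summary}
\end{table}

\subsection{Upper bounds}

The exact version of our argument needs no randomness. Its proof is in Appendix~\ref{sec:deq}.

\begin{theorem}\label{thm:equivalence}
Given a circuit $F$ over a v-graph and a circuit $G$ over a vtree, the algorithm $\deq$ decides whether $F=G$ in deterministic polynomial time.
\end{theorem}

In the setting of~\cite{DH02,PM21}, our theorems take the following form.

\begin{corollary}
Let $\varphi_1$ be a decision-DNNF and $\varphi_2$ a structured d-DNNF, both satisfiable. Let $P_i=P(\varphi_i,\mathtt w_i)$.
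\begin{enumerate}
\item Whether $P_1=P_2$, and whether $\varphi_1\equiv\varphi_2$, can be decided in deterministic polynomial time.
\item For $0\le\varepsilon<\eta\le1$, the cases $\dtv(P_1,P_2)\le\varepsilon$ and $\dtv(P_1,P_2)\ge\eta$ can be distinguished with confidence $1-\delta$ in time polynomial in the input size, $\eta/(\eta-\varepsilon)$ and $\log\delta^{-1}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Convert the inputs as in Section~\ref{sec:background}. The first part is Theorem~\ref{thm:equivalence}, with uniform weights for Boolean equivalence. For the second, take $\alpha=(\eta-\varepsilon)/(3\eta)$ in Theorem~\ref{thm:correct}, so that $(1+\alpha)\varepsilon<(1-\alpha)\eta$.
\end{proof}

For $\varepsilon=\eta/2$, the dependence on $\eta$ is only through its bit length. The sample bound of $\mathsf{Teq}$ grows as $\eta^{-2}$.

\subsection{Hardness}

Two known results limit what can be expected. First, implication between OBDDs with different orders is coNP-complete~\cite{FHS78}. So even for the inputs of Theorem~\ref{thm:correct}, the mass that $F$ places outside the support of $G$ has no FPRAS unless NP\,=\,RP. An algorithm cannot proceed by approximating that part of the distance separately with relative error.

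Second, the uniform distribution on the models of a satisfiable DNF is uniform on $\{0,1\}^n$ exactly when the DNF is valid~\cite{PM21}. A relative approximation detects distance zero, which gives the last row of Table~\ref{tab:summary}.

One might also let latent variables choose the decomposition of $F$, so that $F$ is any smooth decomposable sum-product circuit. The next observation, a version of an argument of Hrube\v{s}~\cite{H20}, shows that structure in $G$ would then be of no help.

\begin{proposition}
Given smooth decomposable PCs $P$ and $Q$, one can compute in polynomial time a smooth decomposable PC $H$ and a rational $K>0$ such that $\dtv(H,U)=\dtv(P,Q)/(K2^n)$, where $U$ is uniform.
\end{proposition}

\begin{proof}
Make the products of $Q$ binary. For each gate $g$ of $Q$, we construct a constant $K_g\ge0$ and a nonnegative smooth decomposable circuit for $K_g-g$. At a leaf, take $K_g=\max g$. At a sum $\sum_ia_ig_i$, use $\sum_ia_i(K_{g_i}-g_i)$. At a product, use
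\[
K_gK_h-gh=(K_g-g)K_h+g(K_h-h),
\]
writing each constant as a product of univariate constants on the required scope. Let $K$ be the constant at the output. It has polynomial bit length, since it is the value of $Q$ with every leaf replaced by its maximum. Then $H=(P+K-Q)/(K2^n)$ is a PC, and $H-U=(P-Q)/(K2^n)$.
\end{proof}

\section{Conclusion and future work}\label{sec:conclusion}

We have shown that the distance between an adaptive PC and a structured PC can be approximated with relative error in polynomial time, and that their equivalence can be decided without randomness. For a decision-DNNF tested against a structured model, this covers the range of distances between the existing equivalence and closeness tests.

The polynomials in our analysis have large degree, and we have not implemented the algorithm. The main open case is that of two unrelated decision-DNNFs. Identity~\eqref{eq:identity} and its norm bounds remain valid there. However, different restrictions of $G$ no longer share a vtree, so we do not know how to estimate the local terms.

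\appendix
\section{Deferred proofs}\label{sec:appendix}

\subsection{A deterministic test for equivalence}\label{sec:deq}

\paragraph{The algorithm:} For an inner node $u$, let $U_u\subseteq V_u$ be the span of the functions $F(c,\cdot)$ with $c\in C_u$. At terminals, let $U_u=\Q$ and $\pi_u=I$.

By Lemma~\ref{lem:substitution}, we can compute an interpolation set $S\subseteq C_u$ for $W_u$. A functional that vanishes on $F(c,\cdot)$ for all $c\in S$ does so for all $c\in C_u$. These restrictions therefore span $U_u$. Select a basis $F(c_1,\cdot),\ldots,F(c_d,\cdot)$ among them, and define $\pi_u$ on $U_u$ by
\[
\pi_uF(c_i,\cdot)=G(c_i,\cdot).
\]

At a decision, the two slices of a function in $U_u$ lie in $U_{u_0}$ and $U_{u_1}$. At a split, all its slices on $X_l$ lie in $U_l$ and all its slices on $X_r$ lie in $U_r$, so $U_u\subseteq U_l\otimes U_r$. The algorithm $\deq$ accepts exactly when $G=\pi_\rt F$ and, on the chosen basis of each $U_u$,
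\[
\pi_u=\pi_{u_0}\oplus\pi_{u_1}\quad\text{at decisions},\qquad
\pi_u=\pi_l\otimes\pi_r\quad\text{at splits}.
\]

\begin{proof}[Proof of Theorem~\ref{thm:equivalence}]
There are polynomially many conditions. By Fact~\ref{fact:structured}, each asks whether a $T$-function of polynomial size is zero, and Lemma~\ref{lem:interpolation} decides this. If $F=G$, every $\pi_u$ is the identity and all conditions hold. Conversely, if all conditions hold, induction from the terminals shows that every $\pi_u$ is the identity on $U_u$. Then $G=\pi_\rt F=F$.
\end{proof}

\subsection{The subroutines}\label{sec:subroutines}

All gate values have polynomial bit length and can be computed exactly, since a run has fewer than $2n$ inner nodes.

\begin{proof}[Proof of Lemma~\ref{lem:interpolation}]
We proceed bottom-up, as Raz and Shpilka do~\cite{RS05}. At a terminal, $S_u$ contains the empty assignment. At a decision, start with $(\{0\}\times S_{u_0})\cup(\{1\}\times S_{u_1})$. At a split, start with $S_l\times S_r$. Evaluation on this set is injective on $V_u$, because direct sums and tensor products of injective linear maps are injective. Evaluate the gates at $u$ on the set. Gaussian elimination then selects a subset $S_u$ of $\dim V_u$ points on which evaluation is still injective.
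\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:coreset}]
We follow the domain reduction of~\cite{BCFM26}. Its basic step is $\ell_1$ row sampling~\cite{DDH09,CP15}. We give a crude version of that step which uses only rational arithmetic. Here $s$ denotes the size of the given circuit, and $\xi'=\xi/(8n)$.

\emph{Reducing the support.} Suppose weights $\lambda$ have support of size $N\ge1$. Consider the subspace of $\mathbb R^N$ spanned by the vectors $(\lambda(y)g(y))_y$ with $g\in V_u$. Let $\ell_y$ be the diagonal entries of the orthogonal projection onto it. They are rational and sum to at most $s$. Every $z$ in the subspace satisfies
\[
|z_y|\le\sqrt{\ell_y}\,\|z\|_2\le\sqrt{\ell_y}\,\|z\|_1 .
\]
For an integer $t$ chosen below, let $p_y$ be the least power of two that is at least $\min\{1,\max\{t\sqrt{\ell_y},1/N\}\}$. Independently keep each $y$ with probability $p_y$, and divide its weight by $p_y$. This preserves the expectation of every weight.

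Fix $z$ with $\|z\|_1=1$. Its sampled norm has mean $1$, and each random summand lies in $[0,1/t]$. By Bernstein's inequality, it deviates from $1$ by more than $\xi'/4$ with probability at most $2\exp(-\xi'^2t/48)$. The unit $\ell_1$ sphere of the subspace has a $(\xi'/4)$-net of size at most $(1+8/\xi')^s$. A seminorm that is within $1\pm\xi'/4$ on this net is within $1\pm\xi'$ on the sphere, by the triangle inequality.

By Cauchy--Schwarz, the expected number of retained points is at most $4t\sqrt{sN}$. Put $p=\lceil8t\sqrt s\rceil$. A Chernoff bound shows that at most $p\sqrt N$ points remain, except with probability $e^{-t}$. Choose
\[
t=O\big(\xi'^{-2}(s\log(1/\xi')+\log(s/\beta))\big)
\]
large enough that the norm and size guarantees together fail with probability at most $\beta/(2s)$. Set $m=p^3$. Two successful reductions take a support of size at most $m^2$ to one of size at most $p\sqrt{pm}=m$.

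\emph{Propagating the weights.} Give the empty assignment weight $1$ at a terminal. At a decision, give $(b,y)$ weight $\lambda_{u_b}(y)$. At a split, give $(y,y')$ weight $\lambda_l(y)\lambda_r(y')$. In both cases the support has size at most $m^2$. Apply two reductions with fresh randomness to obtain $\lambda_u$. If more than $m$ points remain, replace $\lambda_u$ by zero.

The two sides of a split share no inner nodes, so $\lambda_l$ and $\lambda_r$ are independent. Induction now gives $\E[\lambda_u(y)]\le1$.

With probability at least $1-\beta$, every reduction succeeds. At a decision, the norm is the sum of the norms of the two slices. At a split, we apply the guarantee for $\lambda_r$ to each slice $g(y,\cdot)$, and then the guarantee for $\lambda_l$ to each slice $g(\cdot,y')$. By induction, at an inner node with $k$ variables the weighted norm lies between $(1-\xi')^{2(2k-1)}$ and $(1+\xi')^{2(2k-1)}$ times the true norm. Both factors lie within $1\pm\xi$.

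Finally, each nonzero weight is a product of at most $4n$ powers of two, each at most $m^2$. All numbers therefore have polynomial bit length.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sums}]
Remove the zero functions using Lemma~\ref{lem:interpolation}, and return $0$ if none remain. Put $Z=\sum_j\|h_j\|_1$. Choose $j$ with probability $\|h_j\|_1/Z$, and then choose $x$ with probability $|h_j(x)|/\|h_j\|_1$. The random variable
\[
Y=\frac{|\sum_ih_i(x)|}{\sum_i|h_i(x)|}
\]
lies in $[0,1]$, can be evaluated exactly, and has mean $\|\sum_ih_i\|_1/Z$.

We simulate this experiment by the usual reduction from sampling to counting~\cite{JVV86}. Lemma~\ref{lem:coreset} approximates each $\|h_j\|_1$. It also approximates the norm of $h_j$ multiplied by the indicator of a partial assignment. Indeed, multiplication by $\one(v=b)$ amounts to zeroing the other branch of every decision on $v$. We choose $j$, and then the coordinates of $x$ in turn, in proportion to these estimates.

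Use relative accuracy a sufficiently small multiple of $\zeta/n$ in each estimate, and inverse-polynomial failure and rounding errors. The simulated law of $x$ is then within TV distance $\zeta/4$ of the ideal law. By Hoeffding's inequality, the mean of $O(\zeta^{-2})$ independent samples of $Y$ is within $\zeta/2$ of the ideal mean with probability at least $0.95$. Multiply it by an estimate of $Z$ that has relative error at most $\zeta/2$ with probability at least $0.95$. The total error is at most $\zeta Z$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:substitution}]
For the first part, use Lemma~\ref{lem:interpolation} to express each gate $g$ at $u$ in the given basis. This gives $\theta g$ as an output of the circuit over $\Delta$. If $u$ is the root, we are done.

Otherwise, make a copy of every proper ancestor of $u$, with its gates. Redirect the edges leaving these copies as follows. An edge to another ancestor goes to its copy. An edge to $u$ goes to the root of $\Delta$, with each gate $g$ replaced by $\theta g$. Every other edge keeps its original target, and if it leaves a decision, its coefficients are set to zero. The copy of $\rt$ is the new root.

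Exactly one child of a copied split can lead to $u$, because $X_u$ is nonempty. By linearity and induction upward from $u$, the copy of a gate $g$ at an ancestor computes $(\theta(g(c,\cdot)))(y)$ when $c$ leads from that ancestor to $u$, and computes zero otherwise. At the root we obtain~\eqref{eq:sub}. The new v-graph does not depend on $\theta$.

For the second part, let $a$ range over a basis of the dual of $V_u$, and set $(\theta_ag)(y)=a(g)\one(y=\mathbf0)$. These images have circuits over one fixed vtree on $X_u$. By the first part, the functions
\[
F[u;\theta_a](c,y)=\one(c\in C_u)\,a(F(c,\cdot))\,\one(y=\mathbf0)
\]
have circuits over a common v-graph. Merge them and apply Lemma~\ref{lem:interpolation} or Lemma~\ref{lem:coreset} at the root. Discarding the points outside $C_u\times\{\mathbf0\}$, where all these functions vanish, gives the required set or weights for $W_u$.
\end{proof}

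\end{document}
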